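# An exact Korn identity and a MAC scheme for the variable-viscosity Stokes problem on orthogonal meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an $H(\operatorname{div})$-conforming approximation of the Stokes problem in stress form, with one velocity unknown per facet and no penalty parameter. It is defined on every orthogonal mesh (for instance Delaunay or Voronoi) of a convex polygon or polyhedron, and on Cartesian grids it has the matrix of the MAC scheme. Its dissipation is a sum of nonnegative local terms and satisfies Korn's identity exactly. For slip conditions, and with no shape regularity, we prove convergence for every almost everywhere continuous viscosity with positive upper and lower bounds. The convergence is of first order if the viscosity is $C^3$ and the load has square integrable curl. An auxiliary space preconditioner has condition number at most the viscosity ratio. For no-slip conditions on a Lipschitz subdomain we prove convergence of the velocity, on arbitrary orthogonal meshes if they are imposed by penalization and on uniformly regular ones if they are imposed exactly.

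## 1. Introduction

This paper concerns the lowest-order $H(\operatorname{div})$-conforming discretization of the Stokes system in $\Omega\subset\mathbb R^d$, $d=2,3$:

$$-\operatorname{div}(2\nu\,\varepsilon(u))+\nabla p=f,\qquad \operatorname{div}u=0. \tag{1.1}$$

Here $\varepsilon(u)$ is the symmetric part of $\nabla u$, and the viscosity $\nu$ is a given function of position.

Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov [4] studied (1.1) with constant viscosity and slip conditions. They proved a discrete Korn inequality for interior penalty methods with $H(\operatorname{div})$-conforming velocities of degree at least one. They then used a discrete Helmholtz decomposition to precondition the problem on the divergence-free subspace. The simplest space, $RT_0$, had to be left out because it does not approximate in the DG norm [4, Remark 4.6].

On Cartesian grids the unknowns of $RT_0$ are those of the marker-and-cell (MAC) scheme [15, 17]. That scheme handles variable viscosity by placing normal strains in cells and shear strains on edges; see [5] for a convergence proof. Its extensions to unstructured meshes, from the covolume method [20] to [8, 10, 13], discretize the rotational form of the viscous term instead. When $\nu$ varies, this is a different problem. Indeed, a divergence-free field tangent to the boundary of a polytope satisfies

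$$2\int_\Omega\nu|\varepsilon(u)|^2=\int_\Omega\nu|\operatorname{curl}u|^2+2\int_\Omega(\nabla^2\nu\,u)\cdot u .$$

One can add terms containing derivatives of $\nu$, as in [2], but they have no sign and are singular where $\nu$ jumps. One can also add unknowns, as in [21]. We know of no earlier scheme on unstructured meshes that keeps the unknowns and stencil of the covolume method, dissipates energy for every positive viscosity, and is proved to converge.

We obtain such a scheme by moving the jump penalty from the facets to the faces of codimension two. There we take it to be the deficit in Minkowski's mixed area inequality for the dual polygon. On every orthogonal mesh of a convex polytope, with slip conditions, the following hold.

- Korn's identity $\|\varepsilon(v)\|^2=\|\operatorname{div}v\|^2+\frac12\|\operatorname{curl}v\|^2$ and its weighted versions have exact discrete counterparts (Theorem 4.3). The inf-sup constant is $1$ (Lemma 5.1).
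- If $\nu\in C^3(\overline\Omega)$, then $\|u-u_h\|_0\le Ch\|\operatorname{curl}f\|_0$, where $C$ depends only on $\Omega$ and $\nu$ (Theorem 6.1). No regularity is assumed of the solution or of the cells. For a Delaunay mesh, $h$ is the largest circumradius.
- Velocity, pressure and strain energy density converge if $\nu$ is bounded above and below and continuous almost everywhere (Theorem 6.3). The mesh need not follow the jumps of $\nu$.
- The preconditioner of [4], with a diagonal mass matrix, has condition number at most $\sup\nu/\inf\nu$ (Theorem 7.1).

Theorem 6.4 treats no-slip conditions, for the velocity only and without a rate. Slip conditions on nonconvex domains are not covered, and we report no computations.

Several ingredients are known. The local space is the lowest-order mixed virtual element space [9]. The deduction of Minkowski's inequality [22] from Wirtinger's is classical. Proposition 3.3 is a polytopal form of Reilly's formula; see [11] for zero normal data and [18] for the link with Brunn–Minkowski theory. Mixed areas serve as discrete curvatures in [7]. The convex lifting and the mixed cells in Lemma 3.2 come from computational geometry [3, 12].

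We write $\|\cdot\|_{m,D}$ for the norm of $H^m(D)$ and omit $D=\Omega$. The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $(\nabla v)_{ij}=\partial_jv_i$. For $d=2$ we identify a scalar curl, or a stream function, with a multiple of $e_3$. Constants $C$ never depend on the mesh, except through parameters that are named explicitly.

## 2. Continuous problem

Let $\Omega$ be an open convex polytope, that is, a polygon or polyhedron, with boundary $\Gamma$. Let $f\in L^2(\Omega)^d$. We always assume that $\nu$ is defined on $\overline\Omega$, is continuous at almost every point, and satisfies

$$0<\nu_0\le\nu\le\nu_1 .$$

The slip conditions are $u\cdot n=0$ and $(\varepsilon(u)n)\times n=0$ on $\Gamma$. Let $H^1_{0,n}(\Omega)$ and $H_{0,n}(\operatorname{div};\Omega)$ be the spaces of fields in $H^1$ and $H(\operatorname{div})$ with zero normal trace. Set $a(u,v)=2\int_\Omega\nu\,\varepsilon(u):\varepsilon(v)$. The problem reads: *find $(u,p)\in H^1_{0,n}(\Omega)\times L^2_0(\Omega)$ such that*

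$$a(u,v)-(p,\operatorname{div}v)=(f,v)\quad\forall v\in H^1_{0,n}(\Omega),\qquad \operatorname{div}u=0. \tag{2.1}$$

It is well posed by the Korn inequality of [4, Lemma 2.1].

We use two standard facts about a convex polytope $P$.

**(F1)** If $v$, $\operatorname{div}v$ and $\operatorname{curl}v$ are in $L^2(P)$, and either $v\cdot n=0$ or $v\times n=0$ on $\partial P$, then $v\in H^1(P)^d$ and $\|v\|_{1,P}\le C(\|\operatorname{div}v\|_{0,P}+\|\operatorname{curl}v\|_{0,P})$. See [1] and [14, Chapter I, §3].

**(F2)** Fields that are smooth on $\overline P$ and tangent to $\partial P$ are dense in $H^1_{0,n}(P)$. See [11] or Appendix A.

## 3. Meshes, discrete spaces and basic notation

### 3.1. Orthogonal meshes

Faces of dimension $d-1$ are called *facets*, and faces of dimension $d-2$ are called *ridges*. For $d=2$ a ridge $\sigma$ is a vertex, $|\sigma|=1$, and $\int_\sigma$ means evaluation.

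**Definition 3.1.** An *orthogonal mesh* is a finite face-to-face subdivision of $\overline\Omega$ into closed convex polytopes $K$, together with points $x_K\in\mathbb R^d$, such that

$$x_L-x_K=\ell_F\,n_F,\qquad \ell_F>0,$$

whenever $F=K\cap L$ is a facet and $n_F$ is its unit normal from $K$ to $L$. Its size is $h=\max_K\max_{x\in K}|x-x_K|$.

The point $x_K$ need not lie in $K$. We assume $h\le\operatorname{diam}\Omega$. We write $\mathcal F^o$ for the interior facets, $\mathcal R$ for all ridges, and $\mathcal R^o$ for the ridges not contained in $\Gamma$. The dual of $F\in\mathcal F^o$ is the segment $F^*=[x_K,x_L]$.

Fix a unit tangent $t_\sigma$ to each ridge, with $t_\sigma=e_3$ if $d=2$. Let $e(\vartheta)$ be the unit vector of polar angle $\vartheta$ in the plane orthogonal to $t_\sigma$, oriented so that $(e,e',t_\sigma)$ is right-handed. The facets $F_0,\dots,F_m$ containing $\sigma$ leave it at angles $\vartheta_0<\dots<\vartheta_m$. The cell $K_i$ between $F_{i-1}$ and $F_i$ has opening $\theta_i=\vartheta_i-\vartheta_{i-1}\in(0,\pi)$.

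If $\sigma\subset\Gamma$, then $F_0,F_m\subset\Gamma$ and $\vartheta_m-\vartheta_0\le\pi$. If $\sigma\in\mathcal R^o$, then $\vartheta_m-\vartheta_0=2\pi$, the indices are cyclic, and

$$x_{K_{i+1}}-x_{K_i}=\ell_{F_i}\,e'(\vartheta_i). \tag{3.1}$$

The $x_{K_i}$ are then the vertices of a convex polygon $\sigma^*$ of positive area, orthogonal to $t_\sigma$.

For $\tau\in\mathcal F^o\cup\mathcal R^o$, every point of $\tau$ is within $h$ of every point of $\tau^*$. Hence the convex hull $N_\tau$ of $\tau\cup\tau^*$ has diameter at most $2h$. For a function $\zeta$, extended by zero outside its domain, set

$$\|\zeta\|_\sharp^2=\int_{\mathbb R^d}\ \sup_{|y-x|<3h}|\zeta(y)|^2\,dx .$$

For fields whose normal components are single-valued on facets, set

$$(v,w)_h=\sum_{F\in\mathcal F^o}\ell_F\int_F(v\cdot n_F)(w\cdot n_F),\qquad\|v\|_{0,h}^2=(v,v)_h .$$

The next lemma takes the place of shape regularity.

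**Lemma 3.2.** *There is a continuous function $\Psi$ on $\overline\Omega$ with $\nabla\Psi=x_K-x$ on each cell $K$. Moreover,*

$$\sum_{\tau\in\mathcal F^o\cup\mathcal R^o}|\tau||\tau^*|\sup_{N_\tau}|\zeta|^2\le2^d\|\zeta\|_\sharp^2, \tag{3.2}$$

$$\|w\|_{0,h}\le C(\|w\|_0+h\|\nabla w\|_0)\qquad\forall w\in H^1(\Omega)^d. \tag{3.3}$$

*Proof.* The field equal to $x_K$ on $K$ has no tangential jumps, so it is the gradient of a continuous function $\Phi$. Take $\Psi=\Phi-|x|^2/2$.

The Hessian of $\Phi$ is the measure $\sum_F\ell_F\,n_F\otimes n_F\,\delta_F\ge0$. Thus $\Phi$ is convex, and $\tau^*\subset\partial\Phi(x)$ for $x\in\tau$. Let $M_\tau$ be the set of points $(x+y)/2$ with $x$ in the relative interior of $\tau$ and $y\in\tau^*$. If $x+y=x'+y'$ for two such pairs, monotonicity of $\partial\Phi$ gives $x=x'$. So the sets $M_\tau$ are disjoint. Since $M_\tau\subset N_\tau$ and $|M_\tau|=2^{-d}|\tau||\tau^*|$, we obtain (3.2).

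Integrating $\operatorname{div}(|w|^2\nabla\Psi)$ over the cells gives

$$\sum_{F\in\mathcal F^o}\ell_F\int_F|w|^2=d\|w\|_0^2-\int_\Omega\nabla|w|^2\cdot\nabla\Psi+\int_\Gamma|w|^2\partial_n\Psi .$$

Now (3.3) follows from $|\nabla\Psi|\le h$ and $\|w\|_{0,\Gamma}^2\le C\|w\|_0\|w\|_1$. ∎

### 3.2. Examples

1. *Delaunay meshes.* Take the Delaunay subdivision of a finite subset of $\overline\Omega$ containing the vertices of $\Omega$, and let $x_K$ be the circumcenters. Slivers are allowed.
2. *Voronoi meshes.* Intersect a Voronoi or power diagram with $\overline\Omega$, and let $x_K$ be the generators.
3. *Product meshes.* These include Cartesian grids and layers of prisms over a planar orthogonal mesh.

### 3.3. Discrete spaces

Let $V(K)$ consist of the fields $v\in H^1(K)^d$ with zero curl, constant divergence, and a constant outward normal component $y_F$ on each facet. If two facets $F,G$ of $K$ meet in a ridge $\sigma$ with interior angle $\theta$, put

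$$q_{\sigma,K}(v)=\frac{(y_F^2+y_G^2)\cos\theta+2y_Fy_G}{\sin\theta}.$$

The following proposition is proved in Appendix A.

**Proposition 3.3.** *Every choice of the numbers $y_F$ determines exactly one $v\in V(K)$. For every $\chi\in C^2(K)$,*

$$\int_K\Big[\chi\big((\operatorname{div}v)^2-\nabla v:\nabla v^T\big)+2(v\cdot\nabla\chi)\operatorname{div}v+(\nabla^2\chi\,v)\cdot v\Big]=\sum_{\sigma\subset K}q_{\sigma,K}(v)\int_\sigma\chi+\sum_{F\subset K}y_F^2\int_F\partial_n\chi. \tag{3.4}$$

On simplices and boxes, $V(K)$ is the lowest-order Raviart–Thomas space. On other cells its elements need not be polynomials. However, $\nabla v=\varepsilon(v)$, so (3.4) with $\chi=1$ gives the cell energy explicitly:

$$\|\varepsilon(v)\|_{0,K}^2=\frac1{|K|}\Big(\sum_{F\subset K}|F|y_F\Big)^2-\sum_{\sigma\subset K}|\sigma|\,q_{\sigma,K}(v). \tag{3.5}$$

We define

$$V_h=\{v\in H_{0,n}(\operatorname{div};\Omega):v|_K\in V(K)\ \ \forall K\},\qquad \mathring V_h=\{v\in V_h:\operatorname{div}v=0\}.$$

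The degrees of freedom are $v_F=v\cdot n_F$ for $F\in\mathcal F^o$. The pressure space $Q_h$ consists of the cellwise constants with zero mean. We write $P_h$ for cellwise averaging.

## 4. The $H(\operatorname{div};\Omega)$-conforming method

For $v\in V_h$ and a ridge $\sigma$, let $y_i$ be the value of $v\cdot e'(\vartheta_i)$ on $F_i$. At an interior ridge we define the circulation and the vorticity by

$$c_\sigma(v)=\sum_{i=1}^m\ell_{F_i}y_i,\qquad\omega_\sigma(v)=\frac{c_\sigma(v)}{|\sigma^*|},\qquad\|\operatorname{curl}_hv\|^2=\sum_{\sigma\in\mathcal R^o}|\sigma||\sigma^*|\,\omega_\sigma(v)^2 .$$

With $q_\sigma=\sum_{K\supset\sigma}q_{\sigma,K}$, the penalty is

$$s_\sigma(v)=q_\sigma(v)+\frac{c_\sigma(v)^2}{2|\sigma^*|}\quad(\sigma\in\mathcal R^o),\qquad s_\sigma(v)=q_\sigma(v)\quad(\sigma\subset\Gamma). \tag{4.1}$$

We use the same symbols for the associated symmetric bilinear forms.

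For each cell or ridge $\tau$, choose $\nu_\tau$ between the infimum and the supremum of $\nu$ over the points of $\overline\Omega$ within distance $h$ of $\tau$. Point values, arithmetic means and harmonic means are all allowed. Set

$$a_h(v,w)=2\sum_K\nu_K\int_K\varepsilon(v):\varepsilon(w)+2\sum_{\sigma\in\mathcal R}\nu_\sigma|\sigma|\,s_\sigma(v,w).$$

The method reads: *find $(u_h,p_h)\in V_h\times Q_h$ such that*

$$a_h(u_h,v)-(p_h,\operatorname{div}v)=(f,v)\quad\forall v\in V_h,\qquad\operatorname{div}u_h=0. \tag{4.2}$$

By (3.5) and (4.1), the matrix of $a_h$ is explicit. It couples two facets only if they belong to a common cell or contain a common ridge.

**Lemma 4.1.** *Each $s_\sigma$ is positive semidefinite.*

*Proof.* Let $Y$ be the continuous function with $Y(\vartheta_i)=y_i$ and $Y''+Y=0$ between these angles. The outward normal components in $K_i$ are $-y_{i-1}$ and $y_i$, so

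$$q_{\sigma,K_i}(v)=\frac{(y_{i-1}^2+y_i^2)\cos\theta_i-2y_{i-1}y_i}{\sin\theta_i}=\big[YY'\big]_{\vartheta_{i-1}}^{\vartheta_i}=\int_{\vartheta_{i-1}}^{\vartheta_i}(Y'^2-Y^2).$$

Thus $q_\sigma(v)=\beta(Y,Y)$, where $\beta(Y,Z)=\int_{\vartheta_0}^{\vartheta_m}(Y'Z'-YZ)$. At a boundary ridge, $Y$ vanishes at both ends of an interval of length at most $\pi$, and Wirtinger's inequality gives $q_\sigma(v)\ge0$.

At an interior ridge, let $S(\vartheta)=x_{K_i}\cdot e(\vartheta)$ on $[\vartheta_{i-1},\vartheta_i]$. This is the support function of $\sigma^*$. By (3.1), it is continuous and periodic, and $S''+S=\sum_i\ell_{F_i}\delta_{\vartheta_i}$. Therefore

$$\beta(Y,S)=-c_\sigma(v),\qquad\beta(S,S)=-\sum_i\ell_{F_i}S(\vartheta_i)=-2|\sigma^*|,\qquad\int S=\sum_i\ell_{F_i}>0 .$$

Choose $t$ so that $Y-tS$ has mean zero. The periodic Wirtinger inequality gives

$$0\le\beta(Y-tS,Y-tS)=q_\sigma(v)+2t\,c_\sigma(v)-2t^2|\sigma^*|\le s_\sigma(v).\qquad∎$$

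For continuous $\chi$ we define the weighted strain energy and the energy seminorm by

$$\mathcal E_\chi(v,w)=\sum_K\int_K\chi\,\varepsilon(v):\varepsilon(w)+\sum_{\sigma\in\mathcal R}s_\sigma(v,w)\int_\sigma\chi,\qquad\|v\|_E^2=\mathcal E_1(v,v).$$

Lemma 4.1 and the Cauchy–Schwarz inequality give

$$2\nu_0\|v\|_E^2\le a_h(v,v)\le2\nu_1\|v\|_E^2,\qquad|\mathcal E_\chi(v,w)|\le\|\chi\|_\infty\|v\|_E\|w\|_E. \tag{4.3}$$

Likewise, if $G$ is continuous and $|\nu_\tau-\chi|^2\le G$ on every cell and ridge $\tau$, then

$$|a_h(v,w)-2\mathcal E_\chi(v,w)|\le2\,\mathcal E_G(v,v)^{1/2}\|w\|_E. \tag{4.4}$$

Call $\chi$ *admissible* if it is continuous on $\overline\Omega$ and $C^2$ on each cell. With $[\partial_n\chi]=(\nabla\chi|_L-\nabla\chi|_K)\cdot n_F$, put

$$H_\chi(v,w)=\sum_K\int_K(\nabla^2\chi\,v)\cdot w+\sum_{F\in\mathcal F^o}\int_F[\partial_n\chi](v\cdot n_F)(w\cdot n_F),$$

$$L_\chi(v,w)=H_\chi(v,w)+\int_\Omega\big[\chi\operatorname{div}v\operatorname{div}w+\nabla\chi\cdot(v\operatorname{div}w+w\operatorname{div}v)\big].$$

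If $\chi\in C^2(\overline\Omega)$, the facet terms vanish and $L_\chi$ is bounded on $H(\operatorname{div})\times H(\operatorname{div})$. The function $\Psi$ of Lemma 3.2 is admissible, and

$$H_\Psi(v,w)=(v,w)_h-(v,w). \tag{4.5}$$

**Lemma 4.2.** *Let $\chi$ be admissible. If $v\in H_{0,n}(\operatorname{div};\Omega)$ is cellwise $H^1$ and $g\in H^1(\Omega)^d$, then*

$$H_\chi(v,g)=-\int_\Omega\nabla\chi\cdot\big(g\operatorname{div}v+(\nabla g)v\big). \tag{4.6}$$

*For $u,w\in H^1_{0,n}(\Omega)$,*

$$\int_\Omega\chi\,\varepsilon(u):\varepsilon(w)=\frac12\int_\Omega\chi\operatorname{curl}u\cdot\operatorname{curl}w+L_\chi(u,w). \tag{4.7}$$

*Proof.* For (4.6), integrate $\operatorname{div}((\nabla\chi\cdot g)v)$ over the cells and use that the jump of $\nabla\chi$ is normal.

For (4.7), by (F2) and polarization we may take $w=u$ smooth. The field $X=u\operatorname{div}u-(\nabla u)u$ is tangent to the flat faces of $\Omega$, and $\operatorname{div}X=(\operatorname{div}u)^2-\nabla u:\nabla u^T$. By (4.6),

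$$L_\chi(u,u)=\int_\Omega\big[\chi(\operatorname{div}u)^2+\nabla\chi\cdot X\big]=\int_\Omega\chi\,\nabla u:\nabla u^T .$$

Finally, $\nabla u:\nabla u^T=|\varepsilon(u)|^2-\frac12|\operatorname{curl}u|^2$. ∎

The discrete energy satisfies (4.7) with the *same* form $L_\chi$. This is the source of the consistency of the method.

**Theorem 4.3 (Korn identity).** *For every admissible $\chi$ and all $v,w\in V_h$,*

$$\mathcal E_\chi(v,w)=\frac12\sum_{\sigma\in\mathcal R^o}|\sigma^*|\,\omega_\sigma(v)\,\omega_\sigma(w)\int_\sigma\chi+L_\chi(v,w). \tag{4.8}$$

*In particular,*

$$\|v\|_E^2=\|\operatorname{div}v\|_0^2+\tfrac12\|\operatorname{curl}_hv\|^2,\qquad|L_\chi(v,v)|\le2\|\chi\|_\infty\|v\|_E^2. \tag{4.9}$$

*Proof.* Sum (3.4) over the cells. The boundary facets contribute nothing, and the interior ones contribute $-\sum_Fv_F^2\int_F[\partial_n\chi]$. Hence

$$L_\chi(v,v)=\sum_K\int_K\chi|\varepsilon(v)|^2+\sum_{\sigma\in\mathcal R}q_\sigma(v)\int_\sigma\chi .$$

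Insert (4.1) and polarize to get (4.8). The choice $\chi=1$ gives the identity in (4.9), and the bound then follows from (4.3). ∎

**Corollary 4.4.** *For $v\in V_h$ and $g\in H^1(\Omega)^d$,*

$$\|v\|_0\le3\operatorname{diam}(\Omega)\|v\|_E,\qquad\|v\|_{0,h}\le C\|v\|_E,\qquad|(v,g)_h-(v,g)|\le Ch\|g\|_1\|v\|_E. \tag{4.10}$$

*Proof.* Let $\varrho=\operatorname{diam}\Omega$, $x_0\in\Omega$ and $\chi=(|x-x_0|^2-\varrho^2)/2$. Then $-\varrho^2/2\le\chi\le0$, so $\mathcal E_\chi(v,v)\le0$. Theorem 4.3 yields

$$\|v\|_0^2\le\tfrac12\varrho^2\|v\|_E^2+2\varrho\|v\|_0\|v\|_E,$$

which gives the first bound. For the second, normalize $\Psi$ so that $|\Psi|\le h\varrho$, and use (4.5) and (4.9) with $\chi=\Psi$. The third follows from (4.5), (4.6) and $|\nabla\Psi|\le h$. ∎

**Remark 4.5.** On a Cartesian grid, let $\delta_i$ denote the staggered difference quotients. Then $\|\varepsilon(v)\|_{0,K}^2=|K|\sum_i(\delta_iv_i)^2$. At an interior ridge with $t_\sigma=e_3$ we have $q_\sigma(v)=2|\sigma^*|\,\delta_1v_2\,\delta_2v_1$, and so

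$$s_\sigma(v)=\tfrac12|\sigma^*|(\delta_1v_2+\delta_2v_1)^2 .$$

On the boundary, $s_\sigma=0$. Thus $a_h$ is the viscous form of the MAC scheme with free slip.

**Remark 4.6.** If the tangential jumps vanish at an interior ridge, then $Y$ is a first harmonic and $s_\sigma(v)=0$. So $s_\sigma$ is a jump penalty. It also vanishes for $Y=S$, which represents a rigid rotation about $\sigma$. Consequently Lemma 4.1 fails if $|\sigma^*|$ in (4.1) is replaced by any larger number.

**Remark 4.7.** On general cells one may replace $(f,v)$ by $(P_hf,v)$. This is computable, since $\int_Kv=\sum_F|F|y_F(b_F-b_K)$, where $b_F$ and $b_K$ are barycenters. The Poincaré constant of a convex set is at most its diameter divided by $\pi$ [6]. The load therefore changes by at most $Ch\|f\|_0\|v\|_E$, and by (5.2) below the solution changes by at most $Ch\|f\|_0$.

## 5. Discrete Helmholtz decomposition and approximation

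Define $\mathcal G_h:Q_h\to V_h$ by $(\mathcal G_hq)_F=(q_L-q_K)/\ell_F$, so that $(\mathcal G_hq,v)_h=-(q,\operatorname{div}v)$. Let $\Pi_h$ be the $(\cdot,\cdot)_h$-orthogonal projection of $V_h$ onto $\mathring V_h$.

**Lemma 5.1.** *We have $V_h=\mathcal G_hQ_h\oplus\mathring V_h$. For $v\in V_h$, $q\in Q_h$ and $\sigma\in\mathcal R^o$,*

$$\omega_\sigma(\Pi_hv)=\omega_\sigma(v),\qquad\|\Pi_hv\|_E\le\|v\|_E,\qquad\sup_{w\in V_h}\frac{(q,\operatorname{div}w)}{\|w\|_E}=\|q\|_0. \tag{5.1}$$

*Proof.* The decomposition holds because $\mathcal G_h$ is the adjoint of $-\operatorname{div}$. The circulation of a discrete gradient telescopes to zero, which with (4.9) gives the first two claims. Since $\mathcal G_h$ is injective, each $q\in Q_h$ equals $\operatorname{div}w$ for some $w\in\mathcal G_hQ_h$, and then $\|w\|_E=\|q\|_0$. For arbitrary $w$ we have $\|\operatorname{div}w\|_0\le\|w\|_E$. ∎

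Hence (4.2) has a unique solution. If its right-hand side is any functional bounded by $\Lambda\|v\|_E$, then

$$2\nu_0\|u_h\|_E\le\Lambda,\qquad\|p_h\|_0\le(1+\nu_1/\nu_0)\Lambda. \tag{5.2}$$

The flux interpolant has the correct divergence, while averages along dual edges have the correct curl. The projection $\Pi_h$ allows us to combine the two. Let $w^*$ denote the convolution of $w$ with a standard mollifier of radius $h$. Then

$$\|w^*\|_\sharp\le C\|w\|_{0,\mathbb R^d},\qquad\|w-w^*\|_{0,\mathbb R^d}\le Ch\|\nabla w\|_{0,\mathbb R^d}. \tag{5.3}$$

For $u\in H^1(\mathbb R^d)^d$ with $u\cdot n=0$ on $\Gamma$, define three elements of $V_h$ by

$$(I_hu)_F=\frac1{|F|}\int_Fu\cdot n_F,\qquad(J_hu)_F=\frac1{\ell_F}\int_{F^*}u^*\cdot n_F,\qquad R_hu=I_hu+\Pi_h(J_hu-I_hu).$$

The theorems of Gauss and Stokes, together with (5.1), give

$$\operatorname{div}R_hu=P_h\operatorname{div}u,\qquad\omega_\sigma(R_hu)=\frac1{|\sigma^*|}\int_{\sigma^*}\operatorname{curl}u^*\cdot t_\sigma. \tag{5.4}$$

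**Lemma 5.2.** *With $N=\|u\|_{1,\mathbb R^d}$,*

$$\|R_hu\|_E\le CN,\qquad\|u-I_hu\|_{0,h}+\|u-R_hu\|_{0,h}+\|u-R_hu\|_0\le ChN .$$

*Proof.* The first bound follows from (4.9), (5.4), (3.2) and (5.3).

By (3.3), $\|u-u^*\|_{0,h}\le ChN$. On $F$ we have $|u^*\cdot n_F-(J_hu)_F|\le h\sup_{N_F}|\nabla u^*|$. Using (3.2) and (5.3), we conclude that $\|u-J_hu\|_{0,h}\le ChN$. Both $I_h$ and $\Pi_h$ are orthogonal projections for $(\cdot,\cdot)_h$, so the two bounds in $\|\cdot\|_{0,h}$ follow.

To pass to the $L^2$ norm without shape regularity, we use Theorem 4.3. Extend $\Psi$ to $\mathbb R^d$ with Lipschitz constant $h$, and let $\widetilde\Psi$ be its mollification at radius $Mh$. Fix $M$, depending only on $d$, so that $|\nabla^2\widetilde\Psi|\le\frac12$. Then $\chi=\Psi-\widetilde\Psi$ is admissible, with $|\chi|\le Mh^2$ and $|\nabla\chi|\le2h$.

Put $r=R_hu$ and $z=r-u$. By (4.5),

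$$\tfrac12\|z\|_0^2\le\|z\|_{0,h}^2-H_\chi(z,z).$$

Expanding $L_\chi(u+z,u+z)$ and applying (4.6) to $H_\chi(z,u)$, we find

$$H_\chi(z,z)=L_\chi(r,r)-L_\chi(u,u)-\int_\Omega\chi\big((\operatorname{div}r)^2-(\operatorname{div}u)^2\big)-2\int_\Omega\nabla\chi\cdot\big(z\operatorname{div}r-(\nabla u)z\big).$$

By (4.9) and (4.7), the first three terms are at most $Ch^2N^2$ in modulus. The last is at most $ChN\|z\|_0$. Hence $\|z\|_0\le ChN$. ∎

We next introduce the pairing

$$\mathcal C_h(v;\xi)=\sum_{\sigma\in\mathcal R^o}c_\sigma(v)\int_\sigma\xi\cdot t_\sigma,\qquad|\mathcal C_h(v;\xi)|\le C\|\xi\|_\sharp\|v\|_E, \tag{5.5}$$

where the bound comes from (3.2). If $\xi\times n=0$ on $\Gamma$, the integrals over boundary ridges vanish. Regrouping the sum by facets and applying Stokes' theorem on each facet then gives

$$\mathcal C_h(v;\xi)=(v,\operatorname{curl}\xi)_h. \tag{5.6}$$

This holds for smooth $\xi$. It also holds for tangentially continuous piecewise polynomials on any triangulation of $\Omega$, because their tangential part on a facet is again single-valued and tangentially continuous.

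**Lemma 5.3.** *Suppose in addition that $\operatorname{curl}u\in H^1(\mathbb R^d)$, and let $\chi\in C^2(\overline\Omega)$. For all $v\in V_h$,*

$$\big|\mathcal E_\chi(R_hu,v)-\tfrac12\mathcal C_h(v;\chi\operatorname{curl}u^*)-L_\chi(u,v)\big|\le C_\chi\big(hN+h\|\operatorname{curl}u\|_{1,\mathbb R^d}+\|(I-P_h)\operatorname{div}u\|_0\big)\|v\|_E .$$

*Proof.* Apply (4.8). By (5.4), on $\sigma$ the number $\omega_\sigma(R_hu)$ differs from $\operatorname{curl}u^*\cdot t_\sigma$ by at most $h\sup_{N_\sigma}|\nabla\operatorname{curl}u^*|$. These differences are summed with the Cauchy–Schwarz inequality, (3.2) and (5.3). The term $L_\chi(R_hu-u,v)$ is bounded by Lemma 5.2, (5.4) and (4.10). ∎

## 6. Convergence

### 6.1. Smooth viscosity

**Theorem 6.1.** *Let $\Omega$ be a convex polytope, $\nu\in C^3(\overline\Omega)$ and $\operatorname{curl}f\in L^2(\Omega)$. On every orthogonal mesh, the solutions of (2.1) and (4.2) satisfy*

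$$\|u-u_h\|_0+\|P_hp-p_h\|_0\le Ch\|\operatorname{curl}f\|_0,\qquad\|p-p_h\|_0\le Ch\big(\|f\|_0+\|\operatorname{curl}f\|_0\big),$$

*where $C$ depends only on $\Omega$ and $\nu$.*

*Proof.* *Step 1: regularity.* Let $\mathbb P$ be the $L^2$ projection onto the divergence-free fields in $H_{0,n}(\operatorname{div};\Omega)$. It preserves the curl, so by (F1) it maps $H(\operatorname{curl})$ into $H^1_{0,n}$.

Adding $\nabla\phi$ to $f$, where $\phi$ has mean zero, adds $\phi$ to $p$ and $P_h\phi$ to $p_h$. It does not change the velocities, and $\|\phi-P_h\phi\|_0\le Ch\|\nabla\phi\|_0$ by [6]. We may therefore assume $f=\mathbb Pf$. With $M=\|\operatorname{curl}f\|_0$, we then have $\|f\|_1+\|u\|_1\le CM$.

Put $\xi=\nu\operatorname{curl}u$ and $g=\mathbb P(f-2\nabla^2\nu\,u)$, so that $\|g\|_1\le CM$. By (4.7), equation (2.1) reads

$$(\xi,\operatorname{curl}w)+2L_\nu(u,w)-(p,\operatorname{div}w)=(f,w)\qquad\forall w\in H^1_{0,n}(\Omega).$$

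Testing with $\mathbb Pw$ shows that $(\xi,\operatorname{curl}w)=(g,w)$ for every $w\in H^1(\Omega)^d$. Thus $\operatorname{curl}\xi=g$ and $\xi\times n=0$. For $d=2$ this already gives $\xi\in H^1_0$. For $d=3$ we use $\operatorname{div}\xi=\nabla\nu\cdot\operatorname{curl}u$ and (F1). In both cases

$$\|\xi\|_1+\|\operatorname{curl}\xi\|_1+\|\operatorname{curl}u\|_1\le CM .$$

By density,

$$(g,w)+2L_\nu(u,w)-(p,\operatorname{div}w)=(f,w)\qquad\forall w\in H_{0,n}(\operatorname{div};\Omega). \tag{6.1}$$

This also gives $\|\nabla p\|_0\le CM$. By the extension theorem of [16] for fields that belong to $H^1$ together with their curl, we may assume $\|u\|_{1,\mathbb R^d}+\|\operatorname{curl}u\|_{1,\mathbb R^d}\le CM$. We also extend $g$ boundedly to $H^1(\mathbb R^d)^d$.

*Step 2: an auxiliary interpolant.* Take a shape-regular triangulation of $\Omega$, unrelated to the given mesh, with diameters between $ch$ and $h$. Let $\xi_h$ be the lowest-order Nédélec interpolant of $\xi$ on it, or the linear Lagrange interpolant if $d=2$. Then $\xi_h\times n=0$ and, by [19, Theorem 5.41] or its standard planar analogue,

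$$\|\xi-\xi_h\|_0+\|g-\operatorname{curl}\xi_h\|_0\le Ch(\|\xi\|_1+\|\operatorname{curl}\xi\|_1)\le ChM .$$

Let $\zeta\in C^1(\overline\Omega)$, and let $\zeta_h$ be piecewise linear on this triangulation. Subtracting a constant on each simplex and using the inverse inequality gives

$$\|\zeta-\zeta_h\|_\sharp\le C\big(\|\zeta-\zeta_h\|_0+h\|\nabla\zeta\|_\sharp\big).$$

Apply this to the pairs $(\nu\operatorname{curl}u^*,\xi_h)$ and $(g^*,\operatorname{curl}\xi_h)$. With (5.3), (3.2), and (3.3) for $g-g^*$, we obtain

$$\|\nu\operatorname{curl}u^*-\xi_h\|_\sharp+\|g-\operatorname{curl}\xi_h\|_{0,h}\le ChM. \tag{6.2}$$

*Step 3: consistency.* For $v\in V_h$, write $\approx$ for equality up to $ChM\|v\|_E$. By (4.4) with $G=Ch^2$, and by Lemmas 5.2 and 5.3,

$$a_h(R_hu,v)\approx2\mathcal E_\nu(R_hu,v)\approx\mathcal C_h(v;\nu\operatorname{curl}u^*)+2L_\nu(u,v).$$

By (5.5), (5.6), (6.2) and (4.10),

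$$\mathcal C_h(v;\nu\operatorname{curl}u^*)\approx\mathcal C_h(v;\xi_h)=(v,\operatorname{curl}\xi_h)_h\approx(v,g)_h\approx(v,g).$$

In view of (6.1), $a_h(R_hu,v)-(P_hp,\operatorname{div}v)\approx(f,v)$. Since $\operatorname{div}R_hu=0$, estimate (5.2) gives

$$\|R_hu-u_h\|_E+\|P_hp-p_h\|_0\le ChM .$$

Lemma 5.2 and $\|p-P_hp\|_0\le Ch\|\nabla p\|_0$ complete the proof. ∎

### 6.2. Discontinuous viscosity

We now consider any sequence of orthogonal meshes with $h\to0$. Let $\mathcal D$ be the set of fields in $C_c^\infty(\mathbb R^d)^d$ that are tangent to $\Gamma$.

**Lemma 6.2.** *Let $v_h\in V_h$ be bounded in $\|\cdot\|_E$ and converge weakly in $L^2$ to $v$. Then $v\in H^1_{0,n}(\Omega)$, and for all $w\in\mathcal D$ and $\chi\in C(\overline\Omega)$,*

$$\mathcal E_\chi(R_hw,v_h)\to\int_\Omega\chi\,\varepsilon(w):\varepsilon(v),\qquad a_h(R_hw,v_h)\to a(w,v).$$

*Proof.* By (4.9), the sequence converges weakly in $H_{0,n}(\operatorname{div};\Omega)$. For $\xi\in C_c^\infty(\Omega)$, (5.6) and (4.10) give $\mathcal C_h(v_h;\xi)\to(v,\operatorname{curl}\xi)$. For $\xi\in C(\overline\Omega)$ we have $\|\xi\|_\sharp\to\|\xi\|_0$, so (5.5) gives

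$$\limsup|\mathcal C_h(v_h;\xi)|\le C\|\xi\|_0 .$$

Hence $\operatorname{curl}v\in L^2$, and $v\in H^1_{0,n}$ by (F1). By density, $\mathcal C_h(v_h;\xi)\to(\operatorname{curl}v,\xi)$ for every $\xi\in C(\overline\Omega)$.

Since $\operatorname{curl}w^*\to\operatorname{curl}w$ uniformly, Lemma 5.3 and (4.7) prove the first limit for $\chi\in C^2(\overline\Omega)$. It extends to continuous $\chi$ by (4.3).

For the second limit, fix a continuous $\chi$ and $\delta>0$, and set

$$G_\delta(x)=\sup_{y\in\overline\Omega}\big(|\nu(y)-\chi(x)|^2-|x-y|/\delta\big).$$

These functions are continuous, nonnegative and uniformly bounded. As $\delta\to0$, they tend to $|\nu-\chi|^2$ at every continuity point of $\nu$. Inequality (4.4) applies with $G=G_\delta+3h/\delta$. Using the first limit also for the sequence $R_hw$, we get

$$\limsup\Big|a_h(R_hw,v_h)-2\int_\Omega\chi\,\varepsilon(w):\varepsilon(v)\Big|\le C\Big(\int_\Omega G_\delta|\varepsilon(w)|^2\Big)^{1/2}.$$

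Let $\delta\to0$, and then let $\chi\to\nu$ in $L^2(\Omega)$. ∎

**Theorem 6.3.** *Under the assumptions of Section 2, on any sequence of orthogonal meshes with $h\to0$, we have $u_h\to u$ and $p_h\to p$ strongly in $L^2(\Omega)$. Moreover,*

$$\mathcal E_\chi(u_h,u_h)\to\int_\Omega\chi|\varepsilon(u)|^2\qquad\forall\chi\in C(\overline\Omega).$$

*Proof.* By (5.2) and (4.10), $\|u_h\|_E$, $\|u_h\|_0$ and $\|p_h\|_0$ are bounded. Test (4.2) with $R_hw$, $w\in\mathcal D$. By Lemmas 5.2 and 6.2, (5.4) and (F2), every weak accumulation point of $(u_h,p_h)$ solves (2.1). The whole sequence therefore converges weakly, and $a_h(u_h,u_h)=(f,u_h)\to a(u,u)$. It follows that

$$a_h(u_h-R_hw,u_h-R_hw)\to a(u-w,u-w).$$

Thus $\limsup\|u_h-R_hw\|_E\le C\|u-w\|_1$, which can be made arbitrarily small. With (4.10), (4.3) and Lemmas 5.2 and 6.2, this proves the claims about $u_h$. It also shows that $a_h(u_h,v_h)\to a(u,v)$ for every sequence $v_h$ as in Lemma 6.2.

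Finally, choose $v_h\in\mathcal G_hQ_h$ with $\operatorname{div}v_h=p_h$, so that $\|v_h\|_E=\|p_h\|_0$. Along any subsequence with a weak limit $v$, we have $\operatorname{div}v=p$ and

$$\|p_h\|_0^2=a_h(u_h,v_h)-(f,v_h)\to a(u,v)-(f,v)=\|p\|_0^2 .$$

Hence $p_h\to p$ strongly. ∎

### 6.3. No-slip conditions

Let $D$ be a connected Lipschitz domain, not necessarily convex, with $\overline D\subset\Omega$. Let $u^D\in H^1_0(D)^d$ be the velocity solving (1.1) in $D$, extended by zero. Put

$$\pi_h(v,w)=\sum_{F\in\mathcal F^o,\ F\not\subset D}|F|\ell_F\,v_Fw_F,\qquad\hat a_h=a_h+h^{-1}\pi_h .$$

Given a subspace $Z_h\subset\mathring V_h$, let $u_h\in Z_h$ solve $\hat a_h(u_h,v)=(f,v)$ for all $v\in Z_h$.

**Theorem 6.4.** *As $h\to0$, we have $u_h\to u^D$ in $L^2(\Omega)$ in each of the following cases.*

*(a) $Z_h=\mathring V_h$, and the orthogonal meshes are arbitrary.*

*(b) $Z_h=\{v\in\mathring V_h:\pi_h(v,v)=0\}$, and for a fixed $\gamma>0$ all cells, facets, dual edges and dual polygons satisfy*

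$$|K|\ge\gamma h^d,\qquad|F|\ge\gamma h^{d-1},\qquad\ell_F\ge\gamma h,\qquad|\sigma^*|\ge\gamma h^2 .$$

*Proof.* Let $w\in C_c^\infty(D)^d$ be divergence-free. We first construct $r_h\in Z_h$ with

$$\|r_h-R_hw\|_E^2+h^{-1}\pi_h(r_h,r_h)\to0. \tag{6.3}$$

In case (a), take $r_h=R_hw$. For small $h$ we have $\pi_h(r_h,r_h)\le\|r_h-w\|_{0,h}^2\le Ch^2$.

In case (b), every cell has a bounded number of faces, and the Cauchy–Schwarz inequality gives

$$\|\operatorname{div}v\|_{0,K}^2\le\frac C{h^2}\sum_{F\subset K}|F|\ell_Fv_F^2,\qquad|\sigma||\sigma^*|\,\omega_\sigma(v)^2\le\frac C{h^2}\sum_{F\supset\sigma}|F|\ell_Fv_F^2. \tag{6.4}$$

The field $z=R_hw-I_hw$ is divergence-free and satisfies $\|z\|_{0,h}\le Ch$. Its vorticity vanishes at distance more than $Ch$ from $\operatorname{supp}w$. Choose $\eta\in C_c^\infty(D)$ equal to $1$ near $\operatorname{supp}w$, and define $z'\in V_h$ by $z'_F=\eta(b_F)z_F$. Freezing $\eta$ at each cell and ridge and applying (6.4) to the remainder gives

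$$\|z'-z\|_E\le C\|z\|_{0,h}\le Ch .$$

For small $h$, the function $\operatorname{div}z'$ has mean zero and is supported in a fixed connected Lipschitz domain $D'\Subset D$. By [14, Chapter I], there is $b\in H^1_0(D')^d$ with $\operatorname{div}b=\operatorname{div}z'$ and $\|b\|_1\le C\|\operatorname{div}z'\|_0\le Ch$. By (6.4) and Lemma 5.2,

$$\|I_hb\|_E\le\|R_hb\|_E+Ch^{-1}\|I_hb-R_hb\|_{0,h}\le Ch .$$

Thus $r_h=I_hw+z'-I_hb$ lies in $Z_h$ for small $h$ and satisfies (6.3).

In both cases $\hat a_h(u_h,u_h)$ is bounded. Let $\bar u$ be a weak accumulation point of $u_h$. It is divergence-free, and it belongs to $H^1$ by Lemma 6.2. For $g\in C_c^\infty(\Omega\setminus\overline D)^d$, (4.10) and (3.3) give

$$|(u_h,g)|\le\pi_h(u_h,u_h)^{1/2}\|g\|_{0,h}+Ch\to0 .$$

Hence $\bar u\in H^1_0(D)^d$. Testing with $r_h$ gives $a(\bar u,w)=(f,w)$. The fields $w$ are dense among the divergence-free fields of $H^1_0(D)^d$ [14, Chapter I], so $\bar u=u^D$. Finally,

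$$\hat a_h(u_h-r_h,u_h-r_h)=(f,u_h-2r_h)+\hat a_h(r_h,r_h)\to a(u^D-w,u^D-w),$$

and strong convergence follows as in Theorem 6.3. ∎

## 7. Preconditioner

We return to slip conditions. Let $\tilde A$ and $A$ be the operators of $a_h$ on $V_h$ and $\mathring V_h$. Following [4], set

$$B=\Pi_h\tilde A^{-1}\Pi_h' .$$

Applying $\Pi_h$ requires one solve with the graph Laplacian whose weights are $|F|/\ell_F$.

**Theorem 7.1.** *On every orthogonal mesh of a convex polytope, the spectrum of $BA$ lies in $[1,\nu_1/\nu_0]$.*

*Proof.* The fictitious space lemma [4, Lemma 6.2] states that $\langle B^{-1}v,v\rangle=\min\{a_h(w,w):\Pi_hw=v\}$. The choice $w=v$ bounds this by $a_h(v,v)$. Conversely, if $\Pi_hw=v$, then (4.3) and (5.1) give

$$a_h(w,w)\ge2\nu_0\|w\|_E^2\ge2\nu_0\|v\|_E^2\ge\frac{\nu_0}{\nu_1}\,a_h(v,v).\qquad∎$$

For constant viscosity, (4.9) shows that $a_h$ reduces to the covolume form, and then $B=A^{-1}$.

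## Appendix A. Proof of Proposition 3.3

*Density.* We first recall why (F2) holds. For $d=3$, Hardy's inequality allows us to cut a field off near the vertices. In both dimensions, a partition of unity then reduces the problem to a half-space or to a wedge with normals $n_1,n_2$. In affine coordinates the wedge is a quadrant, or a quadrant times a line. Extend the component $v\cdot n_i$ oddly across face $i$ and evenly across the other face. Extend the component along the edge evenly. Mollification with a kernel that is even in each coordinate preserves the boundary conditions. The half-space is treated in the same way with one reflection.

*A field with the given normal components.* For each ridge $\sigma=F\cap G$ of $K$, choose a vector $a_\sigma$ whose outward normal components on $F$ and $G$ are $y_F$ and $y_G$. Let $\lambda_F$ be the distance to the hyperplane of $F$, and put

$$w_\sigma=\prod_{F\not\supset\sigma}\lambda_F,\qquad v^0=\frac{\sum_\sigma w_\sigma a_\sigma}{\sum_\sigma w_\sigma}.$$

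The denominator is positive on $K$, except at the vertices when $d=3$. On a facet $F$, only the ridges $\sigma\subset F$ contribute, so $v^0\cdot n=y_F$ there.

Let $d=3$, and let $r$ be the distance to a vertex that lies on $k$ facets. Near this vertex, homogeneity gives $\sum_\sigma w_\sigma\ge cr^{k-2}$ and $|\nabla w_\sigma|\le Cr^{k-3}$. Hence $v^0$ is bounded and $|\nabla v^0|\le C/r$. In both dimensions, therefore, $v^0\in H^1(K)^d$. The constants here depend on $K$, but they are used only qualitatively.

*Existence and uniqueness.* A curl-free field with constant divergence and normal components $y_F$ is the gradient of the solution of a Neumann problem. It therefore exists and is unique. Applying (F1) to its difference with $v^0$ shows that it belongs to $H^1(K)^d$.

*The identity.* We prove (3.4) for every $v\in v^0+H^1_{0,n}(K)$. The left side is continuous in $H^1$, and the right side depends only on the $y_F$. By (F2), we may take $v-v^0$ smooth.

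For $d=3$ we may also assume that $\chi$ vanishes near the vertices. Indeed, since $v$ is bounded and $|\nabla v|\le C/r$, cutting $\chi$ off at radius $\epsilon$ changes each term of (3.4) by $O(\epsilon)$.

The integrand on the left of (3.4) is the divergence of

$$Z=\chi\big(v\operatorname{div}v-(\nabla v)v\big)+(v\cdot\nabla\chi)v .$$

On a facet $F$ write $v=y_Fn+v_t$. Since $y_F$ is constant,

$$Z\cdot n=y_F\operatorname{div}_F(\chi v_t)+y_F^2\,\partial_n\chi .$$

Let $\mu_F$ be the outward conormal of $F$. The divergence theorem, first on $K$ and then on each facet, gives

$$\int_K\operatorname{div}Z=\sum_Fy_F\sum_{\sigma\subset F}\int_\sigma\chi\,v\cdot\mu_F+\sum_Fy_F^2\int_F\partial_n\chi .$$

At $\sigma=F\cap G$, the outward normals satisfy $n_G=-\cos\theta\,n_F+\sin\theta\,\mu_F$. Hence, on $\sigma$,

$$v\cdot\mu_F=\frac{y_G+y_F\cos\theta}{\sin\theta}.$$

The contributions of $F$ and $G$ to this ridge add up to $q_{\sigma,K}(v)\int_\sigma\chi$, which proves (3.4). ∎
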